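\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=black,citecolor=black]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\cG}{\mathcal G}
\newcommand{\cF}{\mathcal F}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\TT}{\mathbb T}

\title{Step size resonance in operator splitting of\\ Wasserstein--Fisher--Rao gradient flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-1cm}

\begin{abstract}
Numerical methods for the Wasserstein--Fisher--Rao (WFR) gradient flow alternate a Wasserstein (W) step with a Fisher--Rao (FR) step. Crucinio and Pathiraja showed that, from suitable initial distributions, such a splitting approaches the target faster than the exact flow, and asked how the step size should be chosen. We determine how large this effect can be when convergence is required from every initial distribution within Kullback--Leibler divergence $K$ of the target. For every target, and up to a factor of two in the accuracy, a change of step size alters the convergence time by at most $\log K+O(1)$. Here the exact flow counts as step size zero. We then show that this order is attained and that the set of good step sizes can be prescribed. Given any two disjoint compact sets of step sizes, we construct a smooth target on $\R^2$ for which the first set converges in bounded time from all these initial distributions, while the second set needs time of order $\log K$. For positive step sizes, the bounded time can be made seven steps.
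\end{abstract}

\tableofcontents

\section{Introduction}

We are interested in sampling from a density $\pi(x)\propto e^{-V_\pi(x)}$, $x\in\R^d$, whose normalising constant is unknown. Many samplers discretise a gradient flow of the Kullback--Leibler (KL) divergence to $\pi$. The Wasserstein (W) geometry gives the Langevin diffusion \cite{JKO}, and the Fisher--Rao (FR) geometry gives birth--death dynamics. The Wasserstein--Fisher--Rao (WFR) flow is the sum of the two. Its convergence has been studied under bounds on the initial density ratio \cite{LLN,LSW} and for log-concave targets \cite{CP26}; see also \cite{DEP}.

In practice the W and FR parts are run in turn, each for a time $\gamma$ \cite{LLN,CPsmc}. Crucinio and Pathiraja \cite{CP} observed that the resulting splitting error can be useful. For Gaussian data they computed the limiting ratio of the split KL to the exact KL, which is a constant that can be smaller than one. For log-concave data satisfying a covariance condition they proved an improvement over one small step. Both results concern a given initial distribution. They left open how to choose $\gamma$, noting that in their examples it should be neither too small nor too large.

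This raises two questions. How much time can splitting save if the guarantee has to hold for all initial distributions? And what can the set of good step sizes look like?

We measure speed by the time needed to converge from every initial distribution with $\KL\le K$. The answer to the first question is then $\Theta(\log K)$. The answer to the second is that the set can be essentially anything. For example, there is a target for which $\gamma=0.7$ converges in seven steps, while the exact flow and every $\gamma\in(0,0.699]\cup[0.701,100]$ need time of order $\log K$. There is another for which these roles are reversed. To the best of our knowledge, no unbounded separation between the worst-case convergence times of split and exact WFR dynamics was known in either direction. In contrast, the contraction bound recently proved for the implicit WFR scheme depends only on the step size and the metric, and improves monotonically with the step size \cite{DHS}.

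We borrow the word resonance from splitting methods for oscillatory Hamiltonian systems \cite{BS}. The mechanism here is different, since every substep is dissipative. Our proof uses two classical ideas. One is the reduction of a reaction--diffusion equation to a control problem on the logarithmic scale \cite{Fre,ES}. The other is to build an example on a graph and then thicken the graph \cite{CdV,FW,AK}. The new ingredient is a graph on which the optimally controlled path synchronises with the FR steps and then takes a branch determined by $\gamma$.

The contributions of this paper are the following.
\begin{itemize}
\item A comparison of any two step sizes, valid for every target, which limits the gain from splitting to $\log K+O(1)$ (Section~\ref{sec:limit}).
\item Targets satisfying the standing assumption of \cite{CP} for which a gain of order $\log K$ occurs, with the fast and slow step sizes prescribed in advance (Section~\ref{sec:main}).
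\end{itemize}

\paragraph*{Notation}
We write $\pi(f)=\int f\,d\pi$ and $\|\cdot\|_p$ for the norm of $L^p(\pi)$. If $\mu$ is a probability measure with $h=d\mu/d\pi$, then $\KL(\mu||\pi)=\pi(h\log h)$ and $\TV(\mu,\pi)=1-\pi(h\wedge1)$. The times available to a scheme with step size $\gamma>0$ are $\TT_\gamma=\{0,\gamma,2\gamma,\dots\}$, and $\TT_0=[0,\infty)$.

\section{Split and exact WFR dynamics}
\label{sec:setting}

The WFR gradient flow of $\KL(\cdot||\pi)$ is \cite[Theorem 3.1]{LLN}
\begin{equation}\label{eq:wfr}
\partial_t\mu_t=\nabla\cdot\Big(\mu_t\nabla\log\frac{\mu_t}{\pi}\Big)-\mu_t\Big(\log\frac{\mu_t}{\pi}-\KL(\mu_t||\pi)\Big).
\end{equation}
It is studied in \cite{CP} under the following condition, which our examples will satisfy.

\begin{assumption}\label{ass}
The target and the initial distribution have densities proportional to $e^{-V_\pi}$ and $e^{-V_0}$, where $V_\pi,V_0\in C^2(\R^d)$ have bounded Hessians. Both satisfy a log-Sobolev inequality.
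\end{assumption}

We work with unnormalised density ratios. Let $P_t=e^{tL}$, where $L=\Delta-\nabla V_\pi\cdot\nabla$. The W flow maps $h$ to $P_th$. Up to normalisation, the FR flow maps $h$ to $F_th:=h^{e^{-t}}$. For $t=n\gamma$, the two sequential splittings are
\[
T^\gamma_t=(F_\gamma P_\gamma)^n\quad\text{(W-FR)},\qquad\qquad
\tilde T^\gamma_t=(P_\gamma F_\gamma)^n\quad\text{(FR-W)}.
\]
On nonnegative functions, each such operator $T_t$ is order preserving, subadditive and homogeneous of degree $e^{-t}$. It also satisfies $\pi(T_th)\le\pi(h)^{e^{-t}}$. Hence $|T_th-T_tk|\le T_t|h-k|$ and
\begin{equation}\label{eq:holder}
\|T_th-T_tk\|_1\le\|h-k\|_1^{e^{-t}}.
\end{equation}

The unnormalised form of \eqref{eq:wfr} is $\partial_th=Lh-h\log h$. For data with $M^{-1}\le h\le M$ the reaction term is Lipschitz on the range of the solution. By the Lie--Trotter formula \cite{BP}, both splittings then converge in $L^2(\pi)$ to the unique mild solution as $\gamma=t/n\to0$. By \eqref{eq:holder} they converge in $L^1(\pi)$ for every integrable $h\ge0$. We denote the common limit by $T^0_th=\tilde T_t^0h$ and call it the exact flow. It is a semigroup and inherits all the properties above.

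Given $\mu_0=h_0\pi$, let $\mu^\gamma_t$ and $\tilde\mu^\gamma_t$ be the probability measures proportional to $(T^\gamma_th_0)\pi$ and $(\tilde T^\gamma_th_0)\pi$. Our analysis rests on the normalising constant, in the form
\[
A^\gamma_t(\mu_0):=-e^t\log\pi(T^\gamma_th_0).
\]
The next two lemmas are proved in Appendix~\ref{app:A}. They hold for any symmetric Markov semigroup $P_t$ with invariant probability $\pi$, and we will also use them on a graph.

\begin{lemma}\label{lem:A}
\textbf{Normalising constants control convergence.} Let $\gamma\ge0$ and let $s<t$ belong to $\TT_\gamma$. Then
\begin{gather}
(e^t-e^s)\,\KL(\mu^\gamma_t||\pi)\le A^\gamma_t-A^\gamma_s\le(e^t-e^s)\,\KL(\mu^\gamma_s||\pi),\label{eq:AKL}\\
A^\gamma_t-A^\gamma_s\le-e^t\log\big(1-\TV(\mu^\gamma_s,\pi)\big).\label{eq:ATV}
\end{gather}
The same holds for the FR-W scheme and for the pure FR flow, each with its own normalising constants.
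\end{lemma}

In particular, KL is nonincreasing along all these dynamics. The second lemma follows from Jensen's inequality, which has long been used in a similar way for semilinear heat equations (e.g.\ \cite{Wei}).

\begin{lemma}\label{lem:comp}
\textbf{Refining the step size.} Let $\bar\gamma>0$ and $t\in\TT_{\bar\gamma}$. Let $\gamma=0$, or $\gamma=\bar\gamma/k$ for an integer $k\ge1$. Then $\tilde T^{\bar\gamma}_t\le T^\gamma_t\le T^{\bar\gamma}_t$. If moreover $h_0\le M$, then
\begin{equation}\label{eq:refine}
A^{\bar\gamma}_t\le A^\gamma_t\le e^{\bar\gamma}\big(A^{\bar\gamma}_t+\bar\gamma\log M\big).
\end{equation}
\end{lemma}

\section{Splitting \& worst-case convergence time: general targets}
\label{sec:limit}

For $0<\varepsilon\le K$ define
\[
\tau_\gamma(K,\varepsilon):=\inf\big\{t\in\TT_\gamma:\ \KL(\mu^\gamma_t||\pi)\le\varepsilon\ \text{ whenever }\ \KL(\mu_0||\pi)\le K\big\}.
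\]
Define $\tilde\tau_\gamma$ in the same way for FR-W. Any $n+1$ steps of one ordering contain $n$ consecutive steps of the other, and no substep increases KL. Therefore
\begin{equation}\label{eq:order}
\tau_\gamma\le\tilde\tau_\gamma+\gamma,\qquad\tilde\tau_\gamma\le\tau_\gamma+\gamma.
\end{equation}
So in the worst case the ordering is worth at most one step. To bound the effect of the step size, we first compare two schemes started from the same distribution.

\begin{proposition}\label{prop:pointwise}
\textbf{Comparison of two step sizes.} Let $\gamma,\gamma'\ge0$, $s\in\TT_\gamma$ and $t\in\TT_{\gamma'}$, with $s\le t$. For every target and every $\mu_0$,
\[
\KL(\mu^{\gamma'}_t||\pi)\le\KL(\tilde\mu^\gamma_s||\pi)+e^{s-t}\,\KL(\mu_0||\pi).
\]
\end{proposition}
\begin{proof}
We may assume $t>0$. Lemma~\ref{lem:comp} gives $T^{\gamma'}_t\ge T^0_t\ge T^0_{t-s}\tilde T^\gamma_s$. Apply this to $h_0$ and integrate. By homogeneity and \eqref{eq:AKL},
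\begin{align*}
(e^t-1)\KL(\mu^{\gamma'}_t||\pi)\le A^{\gamma'}_t(\mu_0)
&\le-e^s\log\pi(\tilde T^\gamma_sh_0)+e^sA^0_{t-s}(\tilde\mu^\gamma_s)\\
&\le(e^s-1)\KL(\mu_0||\pi)+(e^t-e^s)\KL(\tilde\mu^\gamma_s||\pi).
\end{align*}
Divide by $e^t-1$ and use $(e^s-1)/(e^t-1)\le e^{s-t}$.
\end{proof}

Choose $s$ at which FR-W has reached accuracy $\varepsilon$, and let $t$ be the first time in $\TT_{\gamma'}$ with $t\ge s+\log(K/\varepsilon)$. Together with \eqref{eq:order}, this gives the following bound.

\begin{thm}\label{thm:limit}
\textbf{Limit on the gain from splitting.} For every target, all $\gamma,\gamma'\ge0$ and all $0<\varepsilon\le K$,
\[
\tau_{\gamma'}(K,2\varepsilon)\le\tau_\gamma(K,\varepsilon)+\log(K/\varepsilon)+\gamma+\gamma'.
\]
\end{thm}

With $\gamma'=0$, this is a lower bound on the convergence time of every splitting in terms of that of the exact flow.

\section{Prescribing the fast and slow step sizes}
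\label{sec:main}

Our main result shows that the logarithm in Theorem~\ref{thm:limit} is needed for every pair $\gamma\ne\gamma'$, however close, and for many pairs at once.

\begin{thm}\label{thm:main}
\textbf{Step size resonance.} Let $\cF,\cS\subset[0,\infty)$ be disjoint nonempty compact sets, let $\theta_0>0$ and let $d\ge2$. There is $c>0$ with the following property. For every sufficiently large $K$ there are a target $\pi$ and an initial distribution $\mu_*$ on $\R^d$, satisfying Assumption~\ref{ass} and $\KL(\mu_*||\pi)\le K$, such that:
\begin{enumerate}[label=(\roman*)]
\item for every $\gamma\in\cF$,
\[
\tau_\gamma(K,K^{-1/20})\le7\max(\gamma,\theta_0);
\]
\item for every $\gamma\in\cS$, the scheme started at $\mu_*$ satisfies
\[
\TV(\mu^\gamma_t,\pi)\ge1-e^{-\sqrt K}\qquad\text{for all }t\in\TT_\gamma\text{ with }t\le c\log K.
\]
The same bound holds for the pure W flow and the pure FR flow started at $\mu_*$.
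\end{enumerate}
\end{thm}

If $0\notin\cF$, we can take $\theta_0=\min\cF$, and then (i) says that seven steps suffice. Since $1-\TV\ge\frac12e^{-\KL}$, part (ii) gives $\KL(\mu_t^\gamma||\pi)\ge\sqrt K-\log2$. Combining this with Theorem~\ref{thm:limit}, for fixed $\varepsilon>0$ and $K\to\infty$ these targets satisfy
\[
\tau_\gamma(K,\varepsilon)=O(1)\quad(\gamma\in\cF),\qquad\qquad c\log K\le\tau_\gamma(K,\varepsilon)\le\log K+O(1)\quad(\gamma\in\cS).
\]
By \eqref{eq:order} the same is true for FR-W. If $0\in\cS$, splitting beats the exact flow and both of its components by an unbounded factor. If $0\in\cF$, the exact flow beats the splittings in $\cS$ by an unbounded factor.

\begin{rem}
In \cite{CP} it is proposed to regroup substeps of a fixed length, say $0.1$, into $k$ W steps followed by $k$ FR steps. This is the scheme with $\gamma=0.1k$. By Theorem~\ref{thm:main}, any nonempty set of group sizes in $\{1,\dots,N\}$ is exactly the set of fast group sizes in that range for some target.
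\end{rem}

\subsection{A target on a metric graph}

The construction starts from a family of lines whose upper envelope separates $\cF$ from $\cS$. Choose $0=b_0<b_1<\dots<b_r$ with $b_r>\max(\cF\cup\cS)$ and $b_1,\dots,b_r\notin\cF\cup\cS$, so that no interval $[b_{i-1},b_i)$ meets both sets. Let $i(\gamma)$ be the index of the interval containing $\gamma$. Put
\[
\theta=\tfrac13\min(b_1,\theta_0,1),\qquad\sigma(\gamma)=4\gamma(e^\gamma-1),\qquad\alpha_i=r+1-i,\qquad\beta_i=\frac12\sum_{j=i}^r\sigma(b_j),
\]
and
\[
\Phi_i(\gamma):=2\beta_i-\sigma(\gamma)\alpha_i=\sum_{j=i}^r\big(\sigma(b_j)-\sigma(\gamma)\big),\qquad\Phi_{r+1}:=0.
\]
For $\gamma\in\cF\cup\cS\cup[0,2\theta]$, the $j$th summand is negative if $j<i(\gamma)$ and positive otherwise. By compactness there is $\Delta>0$ such that, for all these $\gamma$,
\begin{equation}\label{eq:margin}
\Phi_{i(\gamma)}(\gamma)\ge\Phi_l(\gamma)+\Delta\qquad\text{for all }l\in\{1,\dots,r+1\}\setminus\{i(\gamma)\}.
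\end{equation}

The graph has three parameters: a large ratio $R$, a length $\ell$ and a depth $m$. We first build a rooted tree whose \emph{nodes} $p$ carry a height $H(p)$ and a potential $V(p)$. The root $p_*$ has $H(p_*)=\ell$ and $V(p_*)=R\ell^2$. A non-terminal node $p$ has children $p_1,\dots,p_r$ with
\begin{equation}\label{eq:children}
H(p_i)=\frac{\beta_i}{R}H(p),\qquad V(p_i)=\frac{\alpha_i}{R}H(p)^2.
\end{equation}
The child $p_i$ is \emph{terminal} if $i\in i(\cF)$ or if its depth is $m$. Each terminal node is joined to one extra vertex $o$, with $H(o)=V(o)=0$. The length of an edge is the difference between the heights of its ends. On an open edge, $V$ is constant and equal to its value at the upper end.

Call this metric graph $\cG$ and its path distance $\rho$. The height extends to $H(x)=\rho(x,o)$, and every descending path is a shortest path. The \emph{star} $\St(p)$ consists of the node $p$ and the open edges descending from it. The stars partition $\cG\setminus\{o\}$. On $\St(p)$ the potential equals $V(p)$, which is comparable to $RH(p)^2$. Let $v_{\min}$ be the smallest value of $V$ on $\cG\setminus\{o\}$.

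The target and the Dirichlet form on $\cG$ are
\[
\pi_\cG\propto\delta_o+e^{-V(x)}\,dx,\qquad\cE_0(f)=\int_{\cG\setminus\{o\}}|f'|^2\,d\pi_\cG,
\]
where $f$ is continuous on $\cG$ and $H^1$ on each edge. The associated diffusion moves as $\sqrt2$ times a Brownian motion along edges and is sticky at $o$. Started at a node, it is a Walsh Brownian motion until it leaves a small ball. That is, its distance from the node is a reflected Brownian motion, and the exit edge is independent of the exit time and has probability proportional to $e^{-V}$ \cite{BPY,FW,SV}.

\subsection{A control problem}

For $\gamma>0$ and $x\in\cG$ let
\begin{equation}\label{eq:J}
J_n(x):=\min_{x_0=x,\ x_1,\dots,x_n\in\cG}\ \sum_{k=1}^ne^{(k-1)\gamma}\Big(\frac{\rho(x_{k-1},x_k)^2}{4\gamma}+(e^\gamma-1)V(x_k)\Big).
\end{equation}
The first term is the cost of a W step and the second is that of an FR step. For large $R$ the function $V$ is lower semicontinuous, so the minimum is attained. We call a move $x\to y$ \emph{downhill} if $V$ is nonincreasing along some shortest path from $x$ to $y$.

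The reason for \eqref{eq:children} is as follows. One step from a node $p$ to its child $p_i$ costs
\[
\frac{H(p)^2}{4\gamma}\Big(1-\frac{\Phi_i(\gamma)}{R}+O(R^{-2})\Big),
\]
so \eqref{eq:margin} favours $i=i(\gamma)$. For $\gamma\in\cF$ this child is terminal and leads to $o$. For $\gamma\in\cS$ it presents the same choice again on a smaller scale. The next proposition makes this precise. Its proof, in Appendix~\ref{app:B}, also shows that an optimal sequence started anywhere soon lands exactly on a vertex.

\begin{proposition}\label{prop:control}
\textbf{Optimal sequences.} There are $R$ and $c_1\in(0,1]$, independent of $\ell$ and $m$, such that the following holds for every positive $\gamma\in\cF\cup\cS\cup(0,\theta)$. Let $q=\lceil\theta/\gamma\rceil$.
\begin{enumerate}[label=(\roman*)]
\item Every move of an optimal sequence is downhill.
\item If $i(\gamma)\in i(\cF)$, then $J_n(x)=J_{5q}(x)$ for all $x\in\cG$ and $n\ge5q$.
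\item If $i(\gamma)\notin i(\cF)$ and $(n+3q)\gamma<c_1m$, then $J_{n+3q}(p_*)-J_n(p_*)\ge\theta e^{n\gamma}v_{\min}$.
\end{enumerate}
\end{proposition}

Fix this $R$. From now on $C$ denotes constants depending only on $\cF,\cS,\theta_0$ and the choices above. Given $K$, set
\[
\ell=\sqrt{K/(2R)},\qquad m=\lfloor c_0\log\ell\rfloor,\qquad\delta=\ell^{-1/4}.
\]
We choose $c_0>0$ so small that each of the finitely many factors $e^{Cm}$ below is at most $\ell^{1/8}$, and then take $K$ large. The graph has at most $e^{Cm}$ edges, with lengths between $e^{-Cm}\ell$ and $\ell$. Moreover
\begin{equation}\label{eq:scales}
\max V=K/2,\qquad v_{\min}\ge e^{-Cm}\ell^2,\qquad\pi_\cG(\cG\setminus\{o\})\le e^{-v_{\min}/2}.
\end{equation}

For a vertex $x$, let $U(x)$ be the closed ball of radius $3$ around $x$. For any other $x$, let $U(x)$ be the set of points on the same edge that are within distance $3$ of $x$ and at distance at least $1$ from both ends. The following estimate is proved in Appendix~\ref{app:C}.

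\begin{proposition}\label{prop:LD}
\textbf{Normalising constants on the graph.} Let $\gamma\ge\delta$ be as in Proposition~\ref{prop:control} and let $n\gamma\le m$. If $\mu_0\ll\pi_\cG$ is supported in $U(x)$, then
\[
|A^\gamma_{n\gamma}(\mu_0)-J_n(x)|\le e^{Cm}\ell^{7/4}.
\]
\end{proposition}

\subsection{From the graph to Euclidean space}

A tree whose leaves are joined to one extra vertex is planar. Draw $\cG$ in a plane in $\R^d$ with polygonal edges, and shrink the drawing until every edge is too short. Then restore each length by inserting a zigzag in a small disc that meets no other edge. This identifies $\cG$ with a subset of $\R^d$ and preserves arc length.

Let $X\sim\pi_\cG$ and $\xi\sim\mathcal N(0,I_d)$ be independent. Our target is the law $\pi_\kappa$ of $X+\kappa\xi$, for small $\kappa>0$. The Gaussian convolution of a compactly supported probability measure has a smooth potential with bounded Hessian and satisfies a log-Sobolev inequality \cite[Theorem 1.3 and Section 2.1]{BGMZ}.

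Let $\cH$ be the space of square integrable functions of $(X,\xi)$. We identify $L^2(\pi_\kappa)$ with the subspace $\cH_\kappa$ of functions of $X+\kappa\xi$, and $L^2(\pi_\cG)$ with the subspace $\cH_0$ of functions of $X$. Let $\Pi_\kappa$ and $\Pi_0$ be the corresponding conditional expectations. A superscript $\kappa$ or $\cG$ indicates the target. The next result is proved in Appendix~\ref{app:D}.

\begin{proposition}\label{prop:transfer}
\textbf{Thickening the graph.} Fix $\cG$, $K$ and $0<t_-<t_+$, and let $\kappa\to0$. Then $\Pi_\kappa f\to f$ for $f\in\cH_0$, and $P^\kappa_t\Pi_\kappa\to P^\cG_t\Pi_0$ in operator norm for $t>0$. Moreover
\[
\|T^{\gamma,\kappa}_th-T^{\gamma,\cG}_t\Pi_0h\|_1\longrightarrow0,
\]
uniformly over $\gamma\ge0$, $t\in\TT_\gamma\cap[t_-,t_+]$ and probability densities $h$ with respect to $\pi_\kappa$ such that $\pi_\kappa(h\log h)\le K$.
\end{proposition}

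\subsection{Proof of Theorem~\ref{thm:main}}

For $\gamma\in\cF\cup\cS$ let $\bar\gamma=\gamma\lceil\delta/\gamma\rceil$, with $\bar\gamma=\delta$ if $\gamma=0$. Either $\bar\gamma=\gamma\ge\delta$, or $\gamma<\delta\le\bar\gamma<2\delta<\theta$. In both cases $i(\bar\gamma)=i(\gamma)$. Below, $J_n$ and $q$ refer to the step size $\bar\gamma$, so that $\theta\le q\bar\gamma\le C$. By \eqref{eq:AKL}, $\KL(\mu_0||\pi)\le K$ implies
\begin{equation}\label{eq:Z}
A^\gamma_t\le e^tK,\qquad\text{that is,}\qquad\pi(T^\gamma_th_0)\ge e^{-K}.
\end{equation}
Hence Proposition~\ref{prop:transfer} also gives uniform convergence of $A^\gamma_t$ and of $\TV(\mu^\gamma_t,\pi)$.

\medskip\noindent\textbf{Step 1: general initial distributions on $\cG$.}
Let $\KL(\mu_0||\pi_\cG)\le K$. If $\gamma<\delta$, assume in addition that $h_0\le e^{2K}$. The graph is covered by $N\le e^{Cm}\ell$ sets $U(x)$. So we can write $\mu_0=\sum_xw_x\mu_{0,x}$ with at most $N$ terms, where $w_x>0$ and $\mu_{0,x}$ is a probability measure on $U(x)$. Monotonicity, subadditivity and homogeneity give
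\[
0\le\min_x\big\{A^{\bar\gamma}_t(\mu_{0,x})-\log w_x\big\}-A^{\bar\gamma}_t(\mu_0)\le e^t\log N.
\]
By \eqref{eq:refine} and \eqref{eq:Z}, we also have $0\le A^\gamma_t-A^{\bar\gamma}_t\le C\delta e^tK$. Proposition~\ref{prop:LD} therefore yields
\begin{equation}\label{eq:AJ}
\Big|A^\gamma_{n\bar\gamma}(\mu_0)-\min_x\{J_n(x)-\log w_x\}\Big|\le e^{Cm}\ell^{7/4}\qquad(n\bar\gamma\le m).
\end{equation}

When $\gamma<\delta$, the extra assumption holds automatically after running the scheme for time $\bar\gamma$. Indeed, the Sobolev inequality on a unit interval gives $\|f\|_\infty^2\le4e^{K/2}(\|f\|_2^2+\cE_0(f))$, so
\[
\|P_t\|_{1\to\infty}=\|P_{t/2}\|_{2\to\infty}^2\le4e^{K/2}(1+1/t).
\]
Since $T^\gamma_{\bar\gamma}\le F_{\bar\gamma}P_{\bar\gamma}$, this and \eqref{eq:Z} bound the density ratio at time $\bar\gamma$ by $e^{2K}$.

\medskip\noindent\textbf{Step 2: fast step sizes.}
Let $\gamma\in\cF$ and let $\mu_0$ be as in Step 1. Proposition~\ref{prop:control}(ii) gives $J_{6q}=J_{5q}$. By \eqref{eq:AKL} and \eqref{eq:AJ},
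\[
\KL(\mu^\gamma_{6q\bar\gamma}||\pi_\cG)\le\theta^{-1}\big(A^\gamma_{6q\bar\gamma}-A^\gamma_{5q\bar\gamma}\big)\le e^{Cm}\ell^{7/4}.
\]
Apply the entropy inequality $\mu(B)\le(\KL(\mu||\pi)+\log2)/\log(1/\pi(B))$ with $B=\cG\setminus\{o\}$. By \eqref{eq:scales}, both $\mu^\gamma_{6q\bar\gamma}$ and $\pi_\cG$ give $B$ mass at most $e^{Cm}\ell^{-1/4}\le\ell^{-1/8}$. Their total variation distance is therefore at most $\ell^{-1/8}$.

Put $t_*=6q\bar\gamma$ if $\gamma\ge\delta$, and $t_*=(6q+1)\bar\gamma$ otherwise. We have shown that $\TV(\mu^\gamma_{t_*},\pi_\cG)\le\ell^{-1/8}$ for every initial distribution on $\cG$ with $\KL\le K$. The map $\Pi_0$ does not increase KL. So for small $\kappa$, Proposition~\ref{prop:transfer} gives $\TV(\mu^\gamma_{t_*},\pi_\kappa)\le2\ell^{-1/8}$ for all $\gamma\in\cF$ and all $\mu_0$ on $\R^d$ with $\KL(\mu_0||\pi_\kappa)\le K$. Now \eqref{eq:AKL} and \eqref{eq:ATV}, applied on $\R^d$, give
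\[
\KL(\mu^\gamma_{t_*+q\bar\gamma}||\pi_\kappa)\le\frac{-\log(1-2\ell^{-1/8})}{1-e^{-\theta}}\le K^{-1/20}.
\]
If $\gamma\ge\theta$ then $q=1$ and $t_*+q\bar\gamma=7\gamma$. Otherwise $q\bar\gamma<2\theta$ and $t_*+q\bar\gamma<15\theta\le5\theta_0$. This proves (i).

\medskip\noindent\textbf{Step 3: slow step sizes.}
Let $\nu_*=h_*\pi_\cG$ be the uniform distribution on a unit interval in $U(p_*)$. Then $h_*\le2e^{K/2}$ and $K/2\le\KL(\nu_*||\pi_\cG)\le K$. Let $\mu_*$ be the convolution of $\nu_*$ with $\mathcal N(0,\kappa^2I_d)$. The pair $(\pi_\kappa,\mu_*)$ satisfies Assumption~\ref{ass}. Its density ratio is $\Pi_\kappa h_*$, so $\KL(\mu_*||\pi_\kappa)\le K$.

For $\gamma\in\cS$ put $t_0=\bar\gamma\lfloor c_1m/(2\bar\gamma)\rfloor$ and $t_1=t_0+3q\bar\gamma$. For large $K$ we have $c\log K\le t_0<t_1<c_1m$, with $c>0$ independent of $\gamma$ and $K$. By Proposition~\ref{prop:control}(iii), \eqref{eq:AJ} and \eqref{eq:scales},
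\[
A^\gamma_{t_1}(\nu_*)-A^\gamma_{t_0}(\nu_*)\ge\tfrac34\theta e^{t_0}v_{\min}.
\]
Since $\Pi_0\Pi_\kappa h_*\to h_*$, Proposition~\ref{prop:transfer} and \eqref{eq:holder} transfer this to $\mu_*$ and $\pi_\kappa$, with $\frac12$ in place of $\frac34$, for small $\kappa$ and all $\gamma\in\cS$. The function $A^\gamma_t$ is nondecreasing in $t$. So for every $t\le t_0$ in $\TT_\gamma$, inequality \eqref{eq:ATV} gives
\[
1-\TV(\mu^\gamma_t,\pi_\kappa)\le\exp\big(-\tfrac12\theta e^{t_0-t_1}v_{\min}\big)\le e^{-\sqrt K}.
\]

\medskip\noindent\textbf{Step 4: the pure flows.}
By Lemma~\ref{lem:kernel}(a), the W flow on $\cG$ started at $\nu_*$ gives $o$ mass at most $e^{-\ell^2/(5m)}$ at time $m$. By \eqref{eq:scales}, its total variation distance from $\pi_\cG$ is then at least $1-\frac12e^{-\sqrt K}$. The claim for the W flow follows from Proposition~\ref{prop:transfer}, because this distance is nonincreasing in time.

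The FR flow on $\cG$ fixes $\nu_*$, so for this flow $A_{m+1}-A_m\ge(e^{m+1}-e^m)K/2$. By \eqref{eq:holder} for $F_t$, the corresponding difference for $\mu_*$ is at least $e^{m+1}K/4$ when $\kappa$ is small. Then \eqref{eq:ATV} gives $1-\TV\le e^{-K/4}$ up to time $m$. This completes the proof of (ii).\qed

\section{Conclusion \& Future Work}

We have determined the order of the largest gain that splitting can offer over the exact WFR flow, uniformly over initial distributions with $\KL\le K$. The operator ordering is worth at most one step. The step size is worth at most $\log K+O(1)$ in time, and it can reduce a convergence time of order $\log K$ to seven steps. The step sizes that achieve this can be prescribed in advance. Under Assumption~\ref{ass} alone, the convergence time therefore need not be monotone or unimodal in $\gamma$, and a search over any fixed finite grid can miss every fast step size.

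Several questions remain. Our constant $c$ depends on $\cF$, $\cS$ and $\theta_0$, and does not match the constant $1$ in Theorem~\ref{thm:limit}. The targets depend on $K$, are not log-concave, and come with no useful bound on their Hessians or log-Sobolev constants. We do not know whether resonance can occur for log-concave targets or in dimension one. Finally, as in \cite{CP}, both subflows are solved exactly. Our examples rely on the amplification of very small probabilities by the FR step, so particle approximations would need a separate analysis.

\appendix

\section{Proofs for Section~\ref{sec:setting}}
\label{app:A}

\subsection{Proof of Lemma~\ref{lem:A}}

By homogeneity,
\begin{equation}\label{eq:cocycle}
A^\gamma_t(\mu_0)=A^\gamma_s(\mu_0)+e^sA^\gamma_{t-s}(\mu^\gamma_s),
\end{equation}
so we may take $s=0$. For $\mu=h\pi$ and $u>0$, the Gibbs variational principle gives (see also \cite[Theorem 30]{vEH})
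\[
-e^u\log\pi(F_uh)=\min_\nu\big\{\KL(\nu||\mu)+(e^u-1)\KL(\nu||\pi)\big\},
\]
with minimiser $\nu_u\propto(F_uh)\pi$. Evaluating at $\nu_u$ and at $\mu$ shows that
\[
(e^u-1)\KL(\nu_u||\pi)\le-e^u\log\pi(F_uh)\le(e^u-1)\KL(\mu||\pi).
\]
In particular an FR step does not increase KL. A W step preserves mass and does not increase KL. Summing over steps with \eqref{eq:cocycle} gives \eqref{eq:AKL} for both splittings. The case $\gamma=0$ follows from $L^1$ convergence and lower semicontinuity of KL.

On functions with values in $[0,1]$, an FR step does not decrease mass and a W step preserves it. Both keep the values in $[0,1]$. Hence $\pi(T_th_0)\ge\pi(T_t(h_0\wedge1))\ge\pi(h_0\wedge1)$, which is \eqref{eq:ATV}.\qed

\subsection{Proof of Lemma~\ref{lem:comp}}

Jensen's inequality gives $P_sF_u\le F_uP_s$. All the operators preserve order, so exchanging adjacent factors repeatedly gives
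\[
P_{\bar\gamma}F_{\bar\gamma}\le(F_{\bar\gamma/k}P_{\bar\gamma/k})^k\le F_{\bar\gamma}P_{\bar\gamma}.
\]
Iterating, and letting $k\to\infty$ if $\gamma=0$, proves the first claim and the lower bound in \eqref{eq:refine}.

For the upper bound, note that $F_{\bar\gamma}\tilde T^{\bar\gamma}_t=T^{\bar\gamma}_tF_{\bar\gamma}$ and $F_{\bar\gamma}h_0\ge M^{-\bar\gamma}h_0$. Thus
\[
\pi(T^\gamma_th_0)^{e^{-\bar\gamma}}\ge\pi(\tilde T^{\bar\gamma}_th_0)^{e^{-\bar\gamma}}\ge\pi(F_{\bar\gamma}\tilde T^{\bar\gamma}_th_0)\ge M^{-\bar\gamma e^{-t}}\pi(T^{\bar\gamma}_th_0).
\]
Take logarithms and multiply by $-e^{t+\bar\gamma}$.\qed

\section{Proof of Proposition~\ref{prop:control}}
\label{app:B}

In this appendix the constants $c,C>0$ do not depend on $R$, which is taken large. Recall that $\theta\le q\gamma\le C$. Every tail of an optimal sequence is optimal, so an optimal sequence that reaches $o$ stays there. Write $\rho_k=\rho(x_{k-1},x_k)$. By Cauchy--Schwarz,
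\begin{equation}\label{eq:CS}
\sum_{k=1}^je^{(k-1)\gamma}\frac{\rho_k^2}{4\gamma}\ge\frac{\rho(x_0,x_j)^2}{\Lambda_j},\qquad\Lambda_j:=4\gamma\sum_{k=1}^je^{-(k-1)\gamma}\le4j\gamma.
\end{equation}
Equality holds when the points follow a shortest path with $\rho_k$ proportional to $e^{-k\gamma}$. We call this \emph{moving efficiently}.

\medskip\noindent\textbf{Step 1: optimal moves are downhill.}
Let $\cG_p$ be the set of points reachable from the node $p$ by descending paths. It is attached to the rest of $\cG$ only at $p$ and $o$. Fix a descending path from $p$ to $o$. Map each $y\notin\cG_p$ to the point of this path at distance $\min(\rho(p,y),H(p))$ from $p$, and leave $\cG_p$ fixed. This map is $1$-Lipschitz.

It also strictly decreases $V$ outside $\cG_p$. Indeed, if $y\notin\cG_p$ and $\rho(p,y)<H(p)$, then $y$ lies on the edge above $p$, where $V>V(p)$. Every other point outside $\cG_p$ is sent to $o$. Hence an optimal sequence with $x_k\in\St(p)$ stays in $\cG_p$ afterwards.

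If $x_{k+1}=o$, the move is downhill. Otherwise no shortest path from $x_k$ to $x_{k+1}$ passes through $o$, since stopping at $o$ for good would be cheaper. The shortest path is then the unique simple path in the tree $\cG\setminus\{o\}$. It moves within $\St(p)$ and then descends. This proves (i).

\medskip\noindent\textbf{Step 2: a star is left within $q$ steps.}
From $x\in\St(p)$, descend to $o$ in $j=\lceil R^{-1/2}/\gamma\rceil$ equal steps and stay there. Since $(j-1)\gamma<R^{-1/2}\le j\gamma$, for every $n$ we get
\begin{equation}\label{eq:Jbound}
J_n(x)\le\frac{e\,H(p)^2}{4j\gamma}+(e^{(j-1)\gamma}-1)V(p)\le C\sqrt R\,H(p)^2.
\end{equation}
If $x_1,\dots,x_q$ all lie in $\St(p)$, the cost is at least $\theta V(p)\ge cRH(p)^2$. So for large $R$, an optimal sequence of length at least $q$ leaves its initial star within $q$ steps.

\medskip\noindent\textbf{Step 3: synchronisation.}
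We claim that if $n\ge3q$, then one of the points $x_0,\dots,x_{3q-1}$ of an optimal sequence is a vertex. Suppose not. For $1\le k<3q$, the potential is constant near $x_k$. Moving $x_k$ slightly towards $x_{k-1}$, or towards $x_{k+1}$, cannot lower the cost. This forces
\begin{equation}\label{eq:EL}
\rho_{k+1}=e^{-\gamma}\rho_k,\qquad1\le k<3q.
\end{equation}
By Steps 1 and 2 there are $j<j'\le2q$ with $x_j\in\St(p')$ and $x_{j'}\in\St(p'')$, where $p'$ is a strict descendant of the node of the initial star and $p''$ is a strict descendant of $p'$. The path travelled passes through $p'$. Thus
\[
\rho_1+\dots+\rho_{j'}\ge H(p')-H(p'')\ge H(p')/2.
\]
By \eqref{eq:EL}, $\rho_k\ge cH(p')/q$ for all $k\le3q$. The steps $j'+1,\dots,j'+q$ then show that
\[
J_{n-j'}(x_{j'})\ge\frac{cH(p')^2}{q\gamma}\ge cH(p')^2.
\]
But \eqref{eq:Jbound} gives $J_{n-j'}(x_{j'})\le C\sqrt R\,H(p'')^2\le CR^{-3/2}H(p')^2$. This is a contradiction for large $R$.

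\medskip\noindent\textbf{Step 4: choice of the child.}
Let $x_0=p$ be a non-terminal node, let $n\ge2q$ and put $i=i(\gamma)$. Let $j\le q$ be the first index at which an optimal sequence is outside $\St(p)$. We claim that
\begin{equation}\label{eq:choice}
x_j=p_i\qquad\text{and}\qquad j\gamma\ge c_1:=cR^{-1/2}.
\end{equation}
Measure lengths in units of $H(p)$, and potentials and costs in units of $H(p)^2$. Write $y=x_j$, so that $\rho(p,y)=1-H(y)$.

Compare with the sequence that moves efficiently to $p_i$ in $j$ steps and then continues optimally. The potential terms at times $1,\dots,j-1$ agree. Also
\[
\Lambda_je^{(j-1)\gamma}(e^\gamma-1)=4\gamma(e^{j\gamma}-1)=\sigma(\tilde\gamma)
\]
for some $\tilde\gamma$. If $\gamma\ge\theta$, then $j=1$ and $\tilde\gamma=\gamma$. If $\gamma<\theta$, then $\tilde\gamma\le j\gamma\le2\theta$. In both cases \eqref{eq:margin} applies to $\tilde\gamma$, and $i(\tilde\gamma)=i$. Optimality, \eqref{eq:CS} and \eqref{eq:Jbound} give
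\[
(1-H(y))^2+\sigma(\tilde\gamma)V(y)\le(1-H(p_i))^2+\sigma(\tilde\gamma)V(p_i)+CR^{-3/2}.
\]
Expanding the squares,
\begin{equation}\label{eq:score}
R\big(2H(y)-\sigma(\tilde\gamma)V(y)\big)\ge\Phi_i(\tilde\gamma)-CR^{-1/2}.
\end{equation}
If $y\in\St(p_l)$ for a child $p_l$, the left side of \eqref{eq:score} equals $\Phi_l(\tilde\gamma)-2R\rho(p_l,y)$. Otherwise $H(y)\le CR^{-2}$, and the left side is at most $C/R$. For large $R$, \eqref{eq:margin} therefore gives $y\in\St(p_i)$ and $u:=\rho(p_i,y)\le CR^{-3/2}$.

We next show that $u=0$. Let $j+k$ be the first index after $j$ outside $\St(p_i)$, so $k\le q$. Put $D=\rho(y,x_{j+k})$. Since $H(x_{j+k})\le CR^{-2}$, we have $D\ge c/R\ge u$. Modify the sequence so that it moves efficiently to $p_i$ in $j$ steps, and then efficiently to $x_{j+k}$ along a descending path in $k$ steps. No potential term increases. The first $j$ steps save at least
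\[
\frac{(1-H(p_i)+u)^2-(1-H(p_i))^2}{\Lambda_j}\ge cu.
\]
By \eqref{eq:CS} and \eqref{eq:Jbound}, the next $k$ steps lose at most
\[
e^{j\gamma}\,\frac{(D+u)^2-D^2}{\Lambda_k}\le\frac{Cu}{D}\cdot\frac{D^2}{\Lambda_k}\le\frac{Cu}{D}\,J_{n-j}(y)\le CR^{-1/2}u.
\]
Hence $u=0$ for large $R$. Finally, $(1-H(p_i))^2/(4j\gamma)\le J_n(p)\le C\sqrt R$ gives the second part of \eqref{eq:choice}.

\medskip\noindent\textbf{Step 5: conclusion.}
Suppose $i(\gamma)\in i(\cF)$ and take an optimal sequence of length $5q$. By Step 3 it visits a vertex before index $3q$. If this is a non-terminal node, Step 4 takes the sequence to a terminal node within $q$ further steps. From a terminal node it reaches $o$ within $q$ steps, by Steps 1 and 2. So $x_{5q}=o$ and the sequence extends at no cost. Since $J_n$ is nondecreasing in $n$, this proves (ii).

Suppose $i(\gamma)\notin i(\cF)$ and take an optimal sequence from $p_*$ of length $n+3q$, where $(n+3q)\gamma<c_1m$. Whenever it is at a non-terminal node at an index at most $n+q$, Step 4 takes it to the child with label $i(\gamma)$, using time at least $c_1$. That child has depth less than $m$, so it is again non-terminal. The sequence therefore visits a node at some index larger than $n+q$. In particular $x_k\ne o$ for $k\le n+q$, and
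\[
J_{n+3q}(p_*)\ge J_n(p_*)+(e^{(n+q)\gamma}-e^{n\gamma})v_{\min}.
\]
This proves (iii).\qed

\section{Proof of Proposition~\ref{prop:LD}}
\label{app:C}

In this appendix $\pi=\pi_\cG$, and $P_t(x,\cdot)$ is the transition kernel on $\cG$. Put $I(o)=\{o\}$. For $y\ne o$ choose a unit interval $I(y)\subset U(y)$ that lies in the same star as $y$, at distance at least $1$ from all vertices. Then $\pi(I(y))\ge\frac12e^{-V(y)}$ for every $y$.

\subsection{Heat kernel bounds}

\begin{lemma}\label{lem:kernel}
There is $E\le e^{Cm}\ell^{3/2}$ such that, for all $x,y\in\cG$ and $t\ge\delta$:
\begin{enumerate}[label=(\alph*)]
\item if $\rho(x',x)\le3$, then $P_t(x',\{z:\rho(z,y)\le3\})\le e^{-\rho(x,y)^2/(4t)+E}$;
\item if $t\le b_r$, the move $x\to y$ is downhill and $x'\in U(x)$, then $P_t(x',\cdot)\ge e^{-\rho(x,y)^2/(4t)-E}\,\pi(\cdot\,|\,I(y))$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $D=\rho(x,y)\le2\ell$.

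(a) On each edge, $\rho(x',\cdot)$ is piecewise linear with slopes $\pm1$ and at most three break points. Let $\Sigma$ be the set of its values at vertices and break points, so $|\Sigma|\le e^{Cm}$. Choose a smooth $\psi$ with $\psi(0)=0$, $0\le\psi'\le1$ and $|\psi''|\le C$, such that $\psi'=0$ near $\Sigma$ and $\psi'=1$ at distance at least $1$ from $\Sigma$. Then $\psi(u)\ge u-2|\Sigma|$ for $u\ge0$.

For $\lambda\ge0$, the function $f=e^{\lambda\psi(\rho(x',\cdot))}$ is smooth on edges and constant near vertices. It is therefore in the domain of the generator, and $Lf=f''\le(\lambda^2+C\lambda)f$. Hence $P_tf(x')\le e^{(\lambda^2+C\lambda)t}$. By Markov's inequality, the probability in (a) is at most
\[
\exp\big(-\lambda(D-6-2|\Sigma|)+(\lambda^2+C\lambda)t\big).
\]
Take $\lambda=D/(2t)$.

(b) We combine three elementary estimates using the strong Markov property.

\emph{Passing a vertex.} From within distance $3$ of a vertex, the process hits that vertex within time $1/\ell$ with probability at least $e^{-C\ell}$. From a node, it hits the point at distance $2$ on a prescribed descending edge within time $1/\ell$ with probability at least $e^{-C\ell}$. Both are Brownian exit estimates. The second also uses that a descending edge has the largest weight among the at most $r+1$ edges at the node.

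\emph{Running along an edge.} Let $z,z'$ lie a length $u$ apart on one edge, each at distance at least $1$ from its ends. Let $w>0$ satisfy $u/w\le b_r$. Then the process started at $z$ hits $z'$ within time $u/w+1/\ell$ with probability at least $e^{-wu/4-C\ell}$. Indeed, by the Cameron--Martin formula and symmetry, it stays within $1/4$ of the motion from $z$ to $z'$ at speed $w$ with probability at least
\[
e^{-wu/4}\,\mathbb P\Big(\sup_{s\le b_r}|\sqrt2B_s|\le\tfrac14\Big).
\]
It then hits $z'$ within time $1/\ell$ with probability at least $e^{-C\ell}$.

\emph{Waiting.} Let $z$ be the midpoint of $I(y)$ and let $s\in[1/\ell,b_r]$. Then $P_s(z,\cdot)\ge e^{-C\ell}\pi(\cdot\,|\,I(y))$. For $y\ne o$ this follows from the Dirichlet heat kernel on the interval of radius $1$ around $z$. For $y=o$ we have $P_s(o,\{o\})=\|P_{s/2}1_{\{o\}}\|_2^2/\pi(\{o\})\ge\pi(\{o\})\ge\frac12$.

A downhill shortest path from $x$ to $y$ meets at most $m+2$ vertices. It leaves nodes only along descending edges and can meet $o$ only at its end. We can therefore go from $x'$ to the midpoint of $I(y)$ by fewer than $N=Cm$ moves of the first two kinds, with runs of total length at most $D+12$. Use the speed $w=(D+12)/(t-N/\ell)$ for all runs. The midpoint is then reached by time $t-1/\ell$, and we wait for the remaining time. This gives
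\[
P_t(x',\cdot)\ge\exp\Big(-\frac{(D+12)^2}{4(t-N/\ell)}-Cm\ell\Big)\,\pi(\cdot\,|\,I(y)).
\]
Since $D\le2\ell$ and $t\ge\ell^{-1/4}$, the exponent is at least $-D^2/(4t)-Cm\ell^{3/2}$.
\end{proof}

\subsection{Bounds on the normalising constant}

Let $a=e^{-\gamma}$ and $h_k=T^\gamma_{k\gamma}h_0=(P_\gamma h_{k-1})^a$.

\medskip\noindent\textbf{Lower bound on $A^\gamma_{n\gamma}$.}
Up to a null set, partition $\cG$ into $N\le e^{Cm}\ell$ cells: the point $o$, and intervals of length at most $1$ inside open edges. Label each cell $B_y$ by one of its points $y$, so that $\pi(B_y)\le e^{-V(y)}$. Put
\[
\varphi_k(y)=-e^{k\gamma}\log\int_{B_y}h_k\,d\pi.
\]
For $k=0$ use the single cell $U(x)$, with label $x$ and $\varphi_0(x)=0$. H\"older's inequality gives
\[
\int_{B_y}h_k\,d\pi\le\Big(\int_{B_y}P_\gamma h_{k-1}\,d\pi\Big)^a\pi(B_y)^{1-a}.
\]
By symmetry of $P_\gamma$ and Lemma~\ref{lem:kernel}(a),
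\[
\varphi_k(y)\ge\min_z\Big\{\varphi_{k-1}(z)+e^{(k-1)\gamma}\Big(\frac{\rho(z,y)^2}{4\gamma}+(e^\gamma-1)V(y)\Big)\Big\}-e^{(k-1)\gamma}(E+\log N).
\]
Iterating and summing over the final cell gives $A^\gamma_{n\gamma}\ge J_n(x)-(n+1)e^{n\gamma}(E+\log N)$.

\medskip\noindent\textbf{Upper bound on $A^\gamma_{n\gamma}$.}
Let $(x_k)$ be optimal for $J_n(x)$. Its moves are downhill by Proposition~\ref{prop:control}(i). Put $\lambda_0=\mu_0$ and $\lambda_k=\pi(\cdot\,|\,I(x_k))$ for $k\ge1$, so that $\lambda_k$ is supported in $U(x_k)$. By Lemma~\ref{lem:kernel}(b) and induction, $h_k\pi\ge z_k\lambda_k$, where $z_0=1$ and
\[
z_k=\big(z_{k-1}e^{-\rho(x_{k-1},x_k)^2/(4\gamma)-E}\big)^a\,\pi(I(x_k))^{1-a}.
\]
Hence $A^\gamma_{n\gamma}\le-e^{n\gamma}\log z_n\le J_n(x)+ne^{n\gamma}(E+\log2)$.

Since $n\le m\ell^{1/4}$ and $e^{n\gamma}\le e^m$, both errors are at most $e^{Cm}\ell^{7/4}$.\qed

\section{Proof of Proposition~\ref{prop:transfer}}
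\label{app:D}

\subsection{The W flow}

We use the usual variational argument for convergence of forms \cite{Mos}. Norms and inner products are those of $\cH$. Let $\cE_\kappa(f)=\int|\nabla f|^2d\pi_\kappa$. For $f\in C_c^\infty(\R^d)$ we have $\Pi_0f(x)=\mathbb Ef(x+\kappa\xi)$. Jensen's inequality and the Gaussian Poincar\'e inequality, used as in \cite[Section 3.1]{BGMZ}, give
\begin{equation}\label{eq:forms}
\cE_0(\Pi_0f)\le\cE_\kappa(f),\qquad\|f-\Pi_0f\|^2\le\kappa^2\cE_\kappa(f).
\end{equation}
These extend by closure to the domain of $\cE_\kappa$.

Let $\mathcal D$ be the set of functions on $\cG$ that are smooth on edges and constant near every vertex and every corner of the drawing. It is dense in the domain of $\cE_0$: on each straight piece, approximate the derivative in $L^2$ by a compactly supported smooth function with the same integral. Each $\phi\in\mathcal D$ has an extension $\tilde\phi\in C_c^\infty(\R^d)$ which, close to $\cG$, equals the value of $\phi$ at a nearest point of $\cG$. Then $|\nabla\tilde\phi|=|\phi'|$ on edges and $\nabla\tilde\phi(o)=0$. By dominated convergence,
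\begin{equation}\label{eq:recovery}
\tilde\phi(X+\kappa\xi)\to\phi(X)\ \text{ in }\cH,\qquad\cE_\kappa(\tilde\phi)\to\cE_0(\phi).
\end{equation}
In particular $\Pi_\kappa f\to f$ for all $f\in\cH_0$.

For $\kappa\ge0$ let $L_\kappa$ be the generator of $\cE_\kappa$, and let $G_\kappa=(1-L_\kappa)^{-1}\Pi_\kappa$. Thus $G_\kappa g$ minimises $\cE_\kappa(f)+\|f\|^2-2\langle f,g\rangle$ over $f\in\cH_\kappa$. Take any sequence $\kappa\to0$ and unit vectors $g_\kappa$ converging weakly to $g$, and put $f_\kappa=G_\kappa g_\kappa$. Then $\cE_\kappa(f_\kappa)+\|f_\kappa\|^2\le1$.

By \eqref{eq:forms} and Rellich's theorem on $\cG$, a subsequence of $f_\kappa$ converges strongly to some $f\in\cH_0$ with $\cE_0(f)\le\liminf\cE_\kappa(f_\kappa)$. Comparing $f_\kappa$ with $\tilde\phi$ and using \eqref{eq:recovery} shows that $f=G_0g$. Since $G_0$ is compact, also $G_0g_\kappa\to G_0g$. As the sequence was arbitrary, $\|G_\kappa-G_0\|\to0$.

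Let $Q^\kappa_t=e^{tL_\kappa}\Pi_\kappa$. Then $Q^\kappa_t=\psi_t(G_\kappa)$, where $\psi_t(u)=e^{t(1-1/u)}$ and $\psi_t(0)=0$. For $t$ in a compact subset of $(0,\infty)$, these functions form a compact subset of $C[0,1]$. Polynomial approximation therefore gives
\begin{equation}\label{eq:omega}
\omega_\kappa(t):=\sup_{t\le s\le t_+}\|Q^\kappa_s-Q^0_s\|\longrightarrow0\qquad\text{for each }t\in(0,t_+].
\end{equation}
Since $\omega_\kappa\le2$, also $\int_0^{t_+}\omega_\kappa\to0$.

\subsection{The split and exact flows}

Truncating $h$ to $[M^{-1},M]$ changes it by at most $M^{-1}+(K+1)/\log M$ in $L^1$. By \eqref{eq:holder}, it is enough to prove uniform convergence over all $h\in\cH_\kappa$ with values in $[M^{-1},M]$, for each fixed $M$. All iterates then take values in this interval. On it, the function $u\mapsto u^{e^{-\gamma}}-u$ and its derivative are bounded by $C_M\gamma$.

Let $\gamma>0$, and let $\hat h^\kappa_n$ be the iterate just after the $n$th W step, started from $h$. Let $\hat h^0_n$ be the corresponding iterate on $\cG$, started from $\Pi_0h$. Both satisfy the discrete Duhamel formula
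\[
\hat h^\bullet_n=Q^\bullet_{n\gamma}h+\sum_{k=1}^{n-1}Q^\bullet_{(n-k)\gamma}\big(F_\gamma\hat h^\bullet_k-\hat h^\bullet_k\big),\qquad\bullet\in\{\kappa,0\}.
\]
Put $e_n=\|\hat h^\kappa_n-\hat h^0_n\|$. Since $\omega_\kappa$ is nonincreasing, $\gamma\sum_{k\le n}\omega_\kappa(k\gamma)\le\int_0^{t_+}\omega_\kappa$ whenever $n\gamma\le t_+$. Hence
\[
e_n\le M\omega_\kappa(n\gamma)+C_M\int_0^{t_+}\omega_\kappa+C_M\gamma\sum_{k=1}^{n-1}e_k.
\]
For $n\gamma\in[t_-,t_+]$, the discrete Gr\"onwall inequality gives
\[
e_n\le M\omega_\kappa(t_-)+C_{M,t_+}\int_0^{t_+}\omega_\kappa.
\]
This bound does not depend on $\gamma$ or $h$, and it tends to zero by \eqref{eq:omega}. The final FR step is $M$-Lipschitz on $[M^{-1},M]$, so the claim holds uniformly over $\gamma>0$. Letting $\gamma=t/n\to0$ gives the same bound for the exact flow.\qed

\end{document}
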